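# The Selection Polyhedron of Boosting: Freezing vs. Collapse

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conditional analyses of component-wise boosting restrict the outcome to the polyhedron of vectors that share the observed selection path. Every iteration adds constraints, and we ask what remains of the polyhedron as boosting continues. For small learning rates and almost every design, the answer is determined by a signed graph Laplacian built from the Gram matrix. If it has no positive eigenvalue, the path becomes periodic and the polyhedron stops changing after finitely many iterations. If it has $\kappa\ge1$ positive eigenvalues, the path is aperiodic and the polyhedron loses exactly $\kappa$ dimensions, at exponential rates given by those eigenvalues. The first case occurs precisely when the final signs solve a max-cut semidefinite program. For two predictors we solve the problem at every learning rate. We derive consequences for selective confidence intervals and for the conditional comparison of merging and multi-study ensembling.

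**Keywords:** boosting, selective inference, multi-study, signed Laplacian

## 1. Introduction

Boosting with component-wise linear learners chooses one predictor at each iteration (Friedman, 2001; Bühlmann and Yu, 2003). The outcomes that produce a given sequence of predictors and signs form a polyhedral cone (Rügamer and Greven, 2020). Shyr, Sur, Parmigiani and Patil (2022) conditioned on this cone to compare two ways of learning from several studies: merging the data, and ensembling study-specific fits. They reasoned informally that more iterations give a smaller polyhedron, hence a shorter truncation interval and a smaller conditional variance.

This raises the question of where the shrinking ends. The polyhedron might shrink to a ray, so that the list of selections reveals the least squares fit up to scale. It might lose only some dimensions, or the new constraints might eventually all be redundant.

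Earlier work does not distinguish among these possibilities. Rügamer and Greven (2020) found in simulations that conditioning on the path leaves almost no power. Kivaranovic and Leeb (2021) proved that polyhedral confidence intervals can have infinite expected length, for a fixed selection rule. On the path itself, Ehrlinger and Ishwaran (2012) analyzed the alternation of two active variables and observed irregular orders with three. Davis, Mallat and Avellaneda (1997) showed that matching pursuit, which has learning rate one, can be chaotic. For AdaBoost, cycles were studied by Rudin, Daubechies and Schapire (2004), and a non-cycling instance was found by Wang (2026). We know of no result that decides, for a general design, whether the path cycles or how much it reveals.

In this paper, we give such a criterion for small learning rates, together with the dimension of the limiting polyhedron and its rates of collapse. The number of predictors may exceed the sample size. The criterion involves only the design and the eventual selected variables and signs.

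The proofs borrow two ideas from dynamical systems. Counting paths through their multiplicity is due to Buzzi (1997); see also Kruglikov and Rypdal (2006). Deducing periodicity from such a count and from transversality in a parameter follows Gaivão and Pires (2024), who build on Nogueira, Pires and Rosales (2014). Our task is to identify the exponents for boosting and to establish the multiplicity bound and the transversality when only the design may vary.

## 2. Methods

### 2.1 Multi-study setup

As in Shyr et al. (2022), there are $K$ independent studies with fixed designs and outcomes
$$Y_k=f(X_k)+Z_k\gamma_k+\epsilon_k,\qquad \gamma_k\sim N(0,G),\quad \epsilon_k\sim N(0,\sigma_\epsilon^2I),$$
where $\gamma_k$ and $\epsilon_k$ are independent and $\sigma_\epsilon^2>0$. Most of our results concern one fit, either to a single study or to the merged data.

Its design $X$ has rank $d$ and columns $x_1,\dots,x_P$ scaled to unit norm. We identify the column space with $\mathbb R^d$. Boosting uses the outcome only through its projection $y$ on this space, and $y\sim N(\mu,\Sigma)$ with $\Sigma$ positive definite.

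"Almost every design" refers to the product of uniform measures on the unit sphere of $\mathbb R^d$. When $P=d$, this amounts to Lebesgue measure on the correlation matrix $X^TX$.

### 2.2 Boosting and its selection polyhedron

Fix a learning rate $\eta\in(0,1)$. Starting from $r_0=y$, the algorithm sets
$$j_m=\arg\max_j|x_j^Tr_m|,\qquad \mathrm{sgn}_m=\operatorname{sign}(x_{j_m}^Tr_m),\qquad r_{m+1}=(I-\eta x_{j_m}x_{j_m}^T)r_m .$$
Write $r_m=R_my$. There are countably many possible matrices $R_m$, all invertible, so ties have probability zero when no two columns are parallel. The selection polyhedron is
$$\mathcal C_M=\{y':\ \mathrm{sgn}_m\,x_{j_m}^TR_my'\ge|x_k^TR_my'|\ \text{ for all } k \text{ and all } m<M\}.$$
Let $\mathcal C_\infty=\bigcap_M\mathcal C_M$. The polyhedron *freezes* if $\mathcal C_M$ is constant for large $M$. It *collapses* if $\dim\mathcal C_\infty<d$.

The $j$th coefficient after $M$ iterations is $v_{jM}^Ty$, where $v_{jM}=\eta\sum_{m<M:\,j_m=j}R_m^Tx_j$. For $v_{jM}\neq0$, put $\vartheta_{jM}^2=v_{jM}^T\Sigma v_{jM}$ and $\zeta_{jM}=\Sigma v_{jM}/\vartheta_{jM}^2$. Condition on the path and on $y-\zeta_{jM}v_{jM}^Ty$. By the polyhedral lemma of Lee et al. (2016), the coefficient is then $N(v_{jM}^T\mu,\vartheta_{jM}^2)$ truncated to
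$$I_{jM}=\{v_{jM}^Ty+t:\ y+t\zeta_{jM}\in\mathcal C_M\}.$$
We write $V_{jM}$ for the variance of this law. It is the variance term in Proposition 2 of Shyr et al. (2022). The equal-tailed selective confidence interval is obtained by inverting the truncated distribution function in its mean parameter.

### 2.3 Terminal pairs and their Laplacian

For a set $A$ of linearly independent columns and $s\in\{\pm1\}^A$, let $S_A=X_A^TX_A$ and $z(A,s)=X_AS_A^{-1}s$. This is the equiangular vector of Efron et al. (2004). With $\circ$ the entrywise product, we call $(A,s)$ a *terminal pair* if
$$|A|=d,\qquad s\circ S_A^{-1}s>0,\qquad |x_k^Tz(A,s)|<1\quad(k\notin A).$$
For a terminal pair, define $\lambda=1/(s^TS_A^{-1}s)$, the probability vector $\pi=\lambda\, s\circ S_A^{-1}s$, and the operator
$$(\Lambda u)_i=\sum_{k\in A}\pi_k\,s_is_k\,x_i^Tx_k\,(u_i-u_k),\qquad i\in A. \tag{1}$$
Let $\Pi=\operatorname{diag}(\pi)$. Then $\Pi\Lambda$ is the Laplacian of the graph with signed edge weights $\pi_i\pi_ks_is_kx_i^Tx_k$. Hence $\Lambda$ has real eigenvalues $\chi_1\ge\dots\ge\chi_d$, and $\Lambda\mathbf 1=0$. Set
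$$\kappa=\#\{i:\chi_i>0\},\qquad h=\chi_1+\dots+\chi_\kappa .$$

A design is *regular* if it satisfies the following two conditions.

- **(R1)** Any $d$ columns are linearly independent, and $|x_k^Tz(A,s)|\ne1$ whenever $1\le|A|\le d$ and $k\notin A$.
- **(R2)** For each terminal pair, $\Lambda$ has simple eigenvalues, and every eigenvector not proportional to $\mathbf 1$ has pairwise distinct entries.

**Proposition 1.** *For $d\ge3$, the regular designs form an open set of full measure, on which the set of terminal pairs is locally constant.*

All proofs are in the appendix.

## 3. Results

### 3.1 Two predictors

**Theorem 1.** *Let $P=d=2$, $\rho=x_1^Tx_2\ne0$ and $0<\eta<1$. Let $\hat\beta_1,\hat\beta_2$ be the least squares coefficients. The following holds for almost every $y$. If*
$$\rho\hat\beta_1\hat\beta_2>0\qquad\text{and}\qquad \eta\le\frac1{1+|\rho|},$$
*then $\mathcal C_\infty$ is the ray through $y$. When the second inequality is strict, the angle of $\mathcal C_M$ decays exponentially. In all other cases the polyhedron freezes and the two variables eventually alternate.*

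Thus a small learning rate can make the path reveal the ratio $\hat\beta_1/\hat\beta_2$ exactly, while a large one almost surely does not.

### 3.2 General designs

**Theorem 2.** *Let $P\ge d\ge3$. Let $\mathcal X$ be a compact set of regular designs, and let $\varepsilon>0$ be smaller than every positive $\chi_i$ arising in $\mathcal X$. There is $\eta_0>0$ such that, for every $\eta\le\eta_0$ and almost every $X\in\mathcal X$, the following holds for almost every $y$.*

*(a) There is a terminal pair $(A,s)$ such that, from some iteration on, $j_m\in A$ and $\mathrm{sgn}_m=s_{j_m}$. Each member of $A$ is selected infinitely often. Every terminal pair arises with positive probability.*

*(b) If this pair has $\kappa=0$, the path is eventually periodic and the polyhedron freezes, with $y$ in its interior.*

*(c) If $\kappa\ge1$, the path is not eventually periodic. There are a basis $g_1,\dots,g_d$ of $\mathbb R^d$ with $g_{\kappa+1}=y$, and a constant $C$ independent of $M$, such that for all $M$*
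$$\mathcal C_M\subset\Big\{\sum_it_ig_i:\ |t_i|\le Ce^{-\eta M(\chi_i-\varepsilon)}\|t\|\ \text{ for } i\le\kappa\Big\}, \tag{2}$$
$$\mathcal C_M\supset\Big\{y+\sum_it_ig_i:\ |t_i|\le C^{-1}e^{-\eta M(\chi_i+\varepsilon)}\ \text{ for } i\le\kappa,\quad |t_i|\le C^{-1}\ \text{ for } i>\kappa\Big\}. \tag{3}$$

The learning rate is fixed while $M\to\infty$. The exceptional designs may depend on $\eta$, and the basis and $C$ may depend on $X$, $\eta$ and $y$.

The mechanism is as follows. Late in the run, variable $j$ is selected with frequency close to $\pi_j$, and the residual decays at rate about $\eta\lambda$ per iteration. A perturbation subjected to the same selections has modes that decay at rates about $\eta(\lambda-\chi_i)$. A mode with $\chi_i>0$ outlasts the residual and eventually changes a selection. The harder part is to show that small perturbations in the other modes never do, although the residual may come arbitrarily close to a tie.

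**Corollary 1.** *In the setting of Theorem 2, $\dim\mathcal C_\infty=d-\kappa$. The probability $p_M$ of the observed path of length $M$, that is, the $N(\mu,\Sigma)$ measure of $\mathcal C_M$, satisfies*
$$\limsup_{M\to\infty}\Big|\frac{-\log p_M}{\eta M}-h\Big|\le d\varepsilon .$$

In the long run, each iteration therefore discloses about $\eta h$ nats about the outcome.

### 3.3 A semidefinite criterion for freezing

**Proposition 2.** *For a terminal pair of a regular design, $\kappa$ is the number of negative eigenvalues of $\operatorname{diag}(s\circ S_A^{-1}s)-S_A^{-1}$. Moreover, $\kappa=0$ if and only if $ss^T$ solves*
$$\max\{\operatorname{tr}(S_A^{-1}Z):\ Z\succeq0,\ Z_{ii}=1\}. \tag{4}$$
*When $P=d$, at most one pair of sign vectors $\pm s$ has $\kappa=0$. In the setting of Theorem 2, freezing then has positive probability if and only if (4) has a solution of rank one.*

Program (4) is the max-cut relaxation of Goemans and Williamson (1995), and the matrix in the proposition is its classical dual certificate (Delorme and Poljak, 1993). For a design of full column rank, one convex program thus decides, before any outcome is seen, whether collapse is certain.

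### 3.4 Conditional variance, merging and ensembling

**Corollary 2.** *In the setting of Theorem 2, each $v_{jM}$ has a limit $v_j$. Let $J=\{j:v_j\neq0\}$. When $P=d$, the set $J$ contains every index and $v_j^Ty$ is the least squares coefficient.*

*(a) If $\kappa=0$, then for every $j\in J$ we have $\liminf_M V_{jM}>0$, and the selective confidence interval stays bounded as $M\to\infty$.*

*(b) If $\kappa\ge1$, then for each $i\le\kappa$ at least $i$ indices $j\in J$ satisfy*
$$|I_{jM}|=O\big(e^{-\eta M(\chi_i-\varepsilon)}\big).$$
*When $\kappa=d-1$, every $j\in J$ satisfies this bound with $i=\kappa$. For every $j\in J$, the length $|I_{jM}|$ is at least of order $e^{-\eta M(\chi_1+\varepsilon)}$.*

*(c) Always $V_{jM}\le|I_{jM}|^2/4$, and the selective interval of level $1-\alpha$ has length at least $4(1-\alpha)\vartheta_{jM}^2/|I_{jM}|$.*

For the coefficients whose truncation intervals shrink in (b), the confidence interval grows exponentially with $M$, almost surely. Their conditional mean squared error about a target $\beta_j$ tends to the realized error $(v_j^Ty-\beta_j)^2$, all of which is counted as bias.

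For an ensemble with weights $w_k$, the conditional variance is $V^{\rm Ens}_{jM}=\sum_kw_k^2V^{(k)}_{jM}$, where $V^{(k)}_{jM}$ belongs to study $k$.

**Corollary 3.** *Suppose $K\ge2$ studies have two predictors with a common correlation $\rho\ne0$, all weights are nonzero, and $\eta<1/(1+|\rho|)$. For every $G$ and each $j$, the ratio $V^{\rm Merge}_{jM}/V^{\rm Ens}_{jM}$ tends to $0$ with positive probability and to $\infty$ with positive probability.*

For long runs, no level of heterogeneity orders the two conditional variances. This does not conflict with the discussion in Shyr et al. (2022), which concerns tuned stopping iterations.

## 4. Examples

We take $P=d$ and write $S=X^TX$.

**Correlations of one sign.** If $s_is_kS_{ik}>0$ for all $i\ne k$, then (1) has positive edge weights. Thus $\kappa=d-1$, and the path determines $y$ up to scale. If all these products are negative, $\kappa=0$. The expansion in the proof of Proposition 1 shows that every intermediate value occurs for some $S$ near the identity.

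**Equal correlations.** Let $S=(1-\rho)I+\rho\mathbf 1\mathbf 1^T$ with $\rho>0$. For $s=\mathbf 1$, all nonzero eigenvalues of $\Lambda$ equal $\rho$. Nearby regular designs therefore collapse, for these signs, at a rate near $\eta\rho$ per iteration.

Here $S^{-1}=aI-b\mathbf 1\mathbf 1^T$ with $b>0$, so (4) has value $ad$. For odd $d$, sign vectors attain at most $ad-b$. This gap persists for nearby designs, so for those covered by Theorem 2 the polyhedron collapses with probability one.

**Independent Gaussian predictors.** As the sample size $N$ grows, the off-diagonal entries of $\sqrt N S^{-1}$ converge in law to independent standard normals. Whether (4) has a rank-one solution is unaffected by positive scaling or by changing the diagonal, and having none is an open condition.

Let $W$ be a GOE matrix with off-diagonal variance $1/d$. The value of the relaxation for $W$ is $(2+o_P(1))d$ (Montanari and Sen, 2016, Theorem 5). Since $s^TWs\sim N(0,2d)$, a union bound gives $\max_ss^TWs\le(2\sqrt{\log2}+o_P(1))d$, which is smaller. Hence, as $N\to\infty$ and then $d\to\infty$, the probability that every terminal pair has $\kappa\ge1$ tends to one. Chance correlations alone rule out freezing.

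## 5. Discussion

We determined the limit of the selection polyhedron of component-wise boosting. Its codimension is the number of positive eigenvalues of (1), and those eigenvalues give the rates of collapse. A vanishing conditional variance therefore shows that the conditioning has used up the data. It is not evidence that the estimator is accurate. This supports the proposal of Rügamer and Greven (2020) to condition on less than the full path.

The results have limitations. For $d\ge3$ the threshold $\eta_0$ is not explicit, and Theorem 1 shows that large learning rates can behave differently. Designs of rank two with more than two columns are not covered. The statements concern $M\to\infty$ and give no bound for a run stopped before its terminal phase. Finally, when $1\le\kappa<d-1$, we prove that at least $\kappa$ truncation intervals shrink to a point, but we do not determine whether all of them do.

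## Appendix

### Proof of Theorem 1

Changing the sign of $x_2$ if necessary, assume $\rho>0$. At each iteration, let $t\in[-1,1]$ be the unselected correlation divided by the selected one. The least squares coefficients of the residual are proportional to $(1-\rho t,\ t-\rho)$, so $\hat\beta_1\hat\beta_2>0$ exactly when $t_0>\rho$.

In units of the selected correlation, one step produces the pair $(1-\eta,\ t-\eta\rho)$. Hence
$$t\mapsto\frac{t-\eta\rho}{1-\eta}\ \text{ if the variable is repeated},\qquad t\mapsto\frac{1-\eta}{t-\eta\rho}\ \text{ if it is switched}.$$
A switch requires $|t-\eta\rho|\ge1-\eta$. Call it positive or negative according to the sign of $t-\eta\rho$, which the signed path records. A repetition multiplies $t-\rho$ by $1/(1-\eta)$. So from any $t\ne\rho$ a switch eventually occurs, and it is negative exactly when $t<\rho$.

After a negative switch, $t\le-(1-\eta)/(1+\eta\rho)$. This implies $t-\eta\rho<-(1-\eta)$ and forces another negative switch. The argument applies to every nonzero vector in the polyhedron. The polyhedron therefore freezes at the first negative switch.

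Now let $t_0>\rho$ and put $a=\eta\rho/(1-\eta)$. The inverse branches are $t\mapsto\eta\rho+(1-\eta)t$ and $t\mapsto\eta\rho+(1-\eta)/t$. In the coordinate $\log t$, their absolute derivatives are
$$\frac t{a+t}\qquad\text{and}\qquad\frac1{1+at}. \tag{5}$$

Suppose $\eta>1/(1+\rho)$, so that $a>1$. The sum of the terms in (5) is at most some $\theta<1$ on $[\rho,1]$. The initial values that stay in $[\rho,1]$ for $m$ steps thus have $dt/t$ measure at most $\theta^m\log(1/\rho)$. Almost every orbit falls below $\rho$, and the polyhedron freezes.

Suppose $\eta\le1/(1+\rho)$. A positive switch gives $t\ge(1-\eta)/(1-\eta\rho)\ge\rho$, so almost every orbit makes infinitely many switches, all positive. Let $m$ be the last switch recorded in $\mathcal C_M$. Any nonzero vector in $\mathcal C_M$ has its ratio $t'$ in $[\rho,1]$ up to time $m$, since otherwise its next switch would be negative. Both terms in (5) are at most $1/(1+a\rho)$ on that interval. Therefore
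$$|\log t_0'-\log t_0|\le(1+a\rho)^{-m}\log(1/\rho)\to0.$$
If $\eta<1/(1+\rho)$, then $t-\rho$ is bounded below after each switch. Runs of repetitions are then bounded, and $m=M-O(1)$. ∎

### Proof of Proposition 1

Condition (R1) is open. It has full measure because, given $X_A$, it excludes $x_k$ from finitely many hyperplanes. It also implies that $S_A^{-1}s$ has no zero entry: if entry $k$ vanished, then $z(A,s)=z(A\setminus\{k\},s)$, and this vector has correlation $\pm1$ with $x_k$. Terminal pairs are therefore locally constant, and (R2) is open.

For the measure of (R2), change signs so that $s=\mathbf 1$, and write $S=S_A$. Then $\Lambda=\lambda(I-B)$ with $B=S\operatorname{diag}(S^{-1}\mathbf 1)$. If (R2) fails, either the discriminant of $B$ vanishes, or for some $j\ne k$ the rows $(e_j-e_k)^TB^r$, $0\le r\le d-2$, annihilate two independent eigenvectors and so are dependent. These are algebraic conditions on $S$. It suffices to find one $S$ that satisfies none of them.

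For symmetric $E$ with zero diagonal and $S=I+tE$,
$$B=I+t\,(E-\operatorname{diag}(E\mathbf 1))+O(t^2).$$
The coefficient of $t$ is an arbitrary symmetric matrix annihilating $\mathbf 1$. Choose it with simple spectrum and with distinct entries in each eigenvector orthogonal to $\mathbf 1$. For small $t>0$, the matrix $B$ then has simple spectrum, and its nonconstant eigenvectors have distinct entries. The rows above are independent by Vandermonde's determinant. ∎

### Proof of Proposition 2

Change signs so that $s=\mathbf 1$, write $S=S_A$, and let $\Delta=\operatorname{diag}(S^{-1}\mathbf 1)-S^{-1}$. Then $\Lambda=-\lambda S\Delta$, which is similar to $-\lambda S^{1/2}\Delta S^{1/2}$. Sylvester's law of inertia gives the first claim.

Every feasible $Z$ satisfies $\operatorname{tr}(S^{-1}Z)=\mathbf 1^TS^{-1}\mathbf 1-\operatorname{tr}(\Delta Z)$. If $\Delta\succeq0$, then $\mathbf 1\mathbf 1^T$ is optimal. It is the only optimum, because $\ker\Delta$ is one-dimensional by (R2).

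Conversely, suppose $ss^T$ is optimal for some sign vector $s$. Strong duality gives a diagonal $D\succeq S^{-1}$ with $\operatorname{tr}D=s^TS^{-1}s$. Then $(D-S^{-1})s=0$, so $D=\operatorname{diag}(s\circ S^{-1}s)$, and its diagonal is positive. Thus $s$ is terminal when $P=d$, and $\kappa=0$ whenever it is terminal. The last claim follows from Theorem 2. ∎

### Lemmas for Theorem 2

Fix a regular design $X^\circ$ and a small $\delta>0$. The positive constants $c,C$, and those in $O(\cdot)$, depend only on $X^\circ$. Constants $C'$ may depend on everything except the iteration number. Throughout, $\eta\le\delta$ and $L=\lceil1/\eta\rceil$.

Given a terminal pair of $X^\circ$, a finite or infinite word $\omega=(j_0,j_1,\dots)$ over $A$ is *balanced* if
$$\Big\|\sum_{m\in I}(e_{j_m}-\pi)\Big\|_\infty\le\frac\delta\eta$$
for every interval $I$ of at most $L$ positions. Subwords of balanced words are balanced.

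**Lemma 1 (terminal phase).** *There is $\delta'\in(0,\delta]$ such that the following holds when $\eta\le\delta'$ and $\|X-X^\circ\|\le\delta'$. For almost every $y$ there are a terminal pair and a time $m_0$ such that $j_m\in A$ and $\mathrm{sgn}_m=s_{j_m}$ for $m\ge m_0$, and $(j_m)_{m\ge m_0}$ is balanced. Every terminal pair arises on a set of positive measure.*

*Proof.* We use the Rayleigh quotient of a homogeneous gradient flow, as in Bungert and Burger (2020), and a standard pseudo-orbit argument (Benaïm, 1999).

*Step 1: the flow.* Let $F(r)=\frac12\max_j(r^Tx_j^\circ)^2$. For this convex function, the inclusion $\dot r\in-\partial F(r)$ has a unique solution, which is nonexpansive in the initial value and satisfies $dF/dt=-\|\dot r\|^2$ almost everywhere (Brezis, 1973). By homogeneity, $r^T\dot r=-2F$ and the flow commutes with positive scaling. Also $\|\dot r\|\le\|r\|$, so the flow never reaches zero. For $q=F/\|r\|^2$,
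$$\frac d{dt}\log q=-\frac{\|\dot r\|^2\|r\|^2-(r^T\dot r)^2}{F\|r\|^2}\le0.$$
Let $\Phi$ be the normalized time-one map on the unit sphere. Call a unit vector $z$ critical if a positive multiple of it lies in $\partial F(z)$. Then $\Phi$ fixes the critical points, and $q(\Phi z)<q(z)$ at all other points.

By Carathéodory's theorem, a critical $z$ is a positive combination of linearly independent signed columns $s_jx_j^\circ$, $j\in A$, that attain the maximum in $F$. Hence $z\propto z(A,s)$. By (R1), no other column attains the maximum. There are finitely many critical points, and those with $|A|=d$ correspond exactly to the terminal pairs.

*Step 2: comparison with boosting.* Define $F_X$ from $X$ in the same way. Then $r_{m+1}=r_m-\eta\xi_m$ with $\xi_m\in\partial F_X(r_m)$, and $|F_X-F|\le C\delta'$ on the unit ball. Start boosting and the flow at the same unit vector. Adding the two subgradient inequalities gives
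$$(\xi_m+\dot r(t))^T(r_m-r(t))\ge-C\delta'.$$
If $\hat r$ linearly interpolates the $r_m$ at times $\eta m$, it follows that $\frac d{dt}\|\hat r-r\|^2\le C\delta'$. So $\|\hat r-r\|=O(\sqrt{\delta'})$ for $t\le2$. The vectors $z_n=r_{nL}/\|r_{nL}\|$ therefore satisfy $\|z_{n+1}-\Phi z_n\|=O(\sqrt{\delta'})$.

*Step 3: localization.* We claim that, for any $\theta>0$ and small enough $\delta'$, all accumulation points of $(z_n)$ lie within $\theta$ of the critical set. Otherwise there are such sequences, with errors tending to zero, that have accumulation points converging to a noncritical $z$.

Choose a level $b\in(q(\Phi z),q(z))$ that $q$ takes at no critical point. On the compact set $\{q\le b\}$, the maximum of $q\circ\Phi$ is below $b$. A sequence with small errors therefore cannot leave this set. A sequence that passes near $z$ enters the set at the next step and cannot return near $z$. This is a contradiction.

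Critical points are isolated and fixed by $\Phi$. So, for any $\theta>0$ and small enough $\delta'$, the direction of $r_m$ eventually stays within $\theta$ of a single critical point. For small $\theta$, only its set $A$ is then selected, with signs $s$.

If $|A|<d$, the component of $r_m$ orthogonal to $X_A$ is eventually constant. But $r_m\to0$, since $\|r_{m+1}\|^2=\|r_m\|^2-2\eta(2-\eta)F_X(r_m)$. So some $R_my$ lies in the span of $X_A$, which happens only on a null set.

*Step 4: balance.* Change signs so that $s=\mathbf 1$. Put $u_m=X_A^Tr_m$, $U_m=\mathbf 1^TS_A^{-1}u_m$ and $\hat\pi_m=S_A^{-1}u_m/U_m$. Direct calculation gives
$$U_{m+1}=U_m-\eta\|u_m\|_\infty,\qquad \hat\pi_{m+1}-\hat\pi_m=\frac{\eta\|u_m\|_\infty}{U_{m+1}}(\hat\pi_m-e_{j_m}). \tag{6}$$
For large $m$, we have $\hat\pi_m=\pi+O(\theta+\delta')$ and $\|u_m\|_\infty/U_{m+1}=\lambda+O(\theta+\delta')$. Summing (6) over at most $L$ steps yields $\eta\sum(e_{j_m}-\pi)=O(\theta+\delta')$. This gives balance when $\theta$ and $\delta'$ are small relative to $\delta$.

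*Step 5: every terminal pair arises.* Near a terminal critical point $z$, write the signed correlations with $X_A^\circ$ as a multiple of $\mathbf 1-\xi$, with $\xi\ge0$ and $\min_j\xi_j=0$. Then
$$1/(2q)=\lambda^{-1}(1-2\pi^T\xi)+O(\|\xi\|^2),$$
so $z$ is a strict local minimum of $q$. Intersect a small closed ball about $z$ with $\{q\le q(z)+b\}$. For small $b>0$, the map $\Phi$ sends this compact neighborhood into its interior, and the neighborhood contains no other critical point. For small $\delta'$, sequences $(z_n)$ that start there stay there, and by Step 3 they end near $z$. ∎

Now fix a terminal pair. Relabel and change signs so that $A=\{1,\dots,d\}$ and $s=\mathbf 1$. Let $S^\circ$ be the Gram matrix of $X^\circ_A$. The quantities $\lambda,\pi,\chi_i,h$ refer to $S^\circ$. Since $\Lambda=\lambda I-S^\circ\Pi$, the matrix $S^\circ\Pi$ has eigenvalues
$$0<\lambda_1<\dots<\lambda_d,\qquad\lambda_i=\lambda-\chi_i,$$
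with eigenvectors $\varphi_i$, where $\varphi_{\kappa+1}=\mathbf 1$.

Unless stated otherwise, $S$ is real and symmetric, has unit diagonal, and satisfies $\|S-S^\circ\|\le\delta$. For a word $\omega$ of length $M$, define
$$T_j=I-\eta Se_je_j^T,\qquad W_m=T_{j_{m-1}}\cdots T_{j_0},$$
$$\Omega_\omega(S)=\{u:\ (W_mu)_{j_m}=\|W_mu\|_\infty\ \text{ for all } m<M\}.$$
When $S=S_A$, the matrix $T_j$ is the boosting update of the correlation vector $X_A^Tr$.

**Lemma 2 (splitting).** *Suppose $S^*\Pi$ has simple real eigenvalues $\lambda_1^*<\dots<\lambda_d^*$, with eigenvectors $\varphi_i^*$. Let $\|S-S^*\|\le\delta$ and let $\omega$ be balanced. There are a basis $g_1,\dots,g_d$ and numbers $\mu_{im}>0$, with $\mu_{i0}=1$, such that*
$$W_mg_i=\mu_{im}(\varphi_i^*+O(\delta)),\qquad \log\frac{\mu_{im'}}{\mu_{im}}=-\eta(m'-m)(\lambda_i^*+O(\delta))+O(1). \tag{7}$$
*If the length $M$ is a multiple of $L$, then $\psi_\omega(S)=W_Mg_1/\mu_{1M}$ is smooth in $S$. Its derivative is within $O(\delta)$ of the derivative at $S^*$ of the first eigenvector of $S\Pi$, normalized to have $\varphi_1^*$-coordinate one.*

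The constants here depend on $S^*$. We use only two choices of $S^*$, both determined by $X^\circ$. The lemma is a form of the roughness of exponential dichotomies (Coppel, 1978).

*Proof.* We first average over short intervals, allowing $S$ to be complex and bounded. With $B=S\Pi$,
$$e^{\eta(m+1)B}W_{m+1}-e^{\eta mB}W_m=-\eta\,e^{\eta(m+1)B}S(e_{j_m}e_{j_m}^T-\Pi)W_m+O(\eta^2)$$
for $m<L$. Partial sums of $e_{j_m}e_{j_m}^T-\Pi$ are $O(\delta/\eta)$, and the factors on either side change by $O(\eta)$ per step. Summation by parts gives
$$W_m=e^{-\eta mS\Pi}+O(\delta),\qquad m\le L. \tag{8}$$
The same holds for products starting at any position.

Let $D_n$ be the product over the $n$th complete block of $L$ letters, and put $D_n=e^{-S\Pi}$ for all other $n\in\mathbb Z$. For each $i$, we solve
$$D_n(\varphi_i^*+\xi_n)=a_n(\varphi_i^*+\xi_{n+1}),\qquad n\in\mathbb Z,$$
for bounded sequences of scalars $a_n$ and vectors $\xi_n\in\operatorname{span}\{\varphi_k^*:k\ne i\}$.

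When $D_n\equiv e^{-S^*\Pi}$, a solution is $\xi_n=0$, $a_n=e^{-\lambda_i^*}$. The linearization there acts as minus the identity on the scalars. On the $\varphi_k^*$-coordinate it acts as $e^{-\lambda_k^*}-e^{-\lambda_i^*}\cdot\text{shift}$, which is invertible on $\ell^\infty(\mathbb Z)$ by a Neumann series.

The implicit function theorem gives a solution that is holomorphic and Lipschitz in $(D_n)$ on a fixed ball of $\ell^\infty$, and real for real data. By (8), $\xi_n=O(\delta)$ and $a_n=e^{-\lambda_i^*}+O(\delta)$. Take $g_i=\varphi_i^*+\xi_0$ and $\mu_{i,nL+k}=a_0\cdots a_{n-1}e^{-\eta k\lambda_i^*}$ for $0\le k<L$. Then (8) gives (7).

Finally, for the constant sequence $e^{-S\Pi}$, the solution is the normalized eigenvector of $S\Pi$. By (8), $\psi_\omega(S)$ is within $O(\delta)$ of it on a complex ball about $S^*$ of fixed radius. Cauchy's estimate gives the claim about derivatives. ∎

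**Lemma 3 (decay inside a cone).** *Let $\omega$ be balanced of length $M$, and let $0\ne u\in\Omega_\omega(S)$. For $m\le M$,*
$$\log\frac{\|W_mu\|}{\|u\|}=-\eta m(\lambda+O(\delta))+O(1). \tag{9}$$
*If $M\ge L$, then also $W_mu/\|W_mu\|_\infty=\mathbf 1+O(\delta)$ for all $m\le M$.*

*Proof.* For $M<L$, (9) is immediate. Let $M\ge L$. By balance, each letter occurs in every interval of $\lceil2\delta/(\eta\min_j\pi_j)\rceil\le L$ positions. When a letter occurs, its coordinate equals the maximum norm. Over such an interval, the vector changes by a relative amount $O(\delta)$. This proves the second claim. The first identity in (6) now gives $U_{m+1}/U_m=1-\eta(\lambda+O(\delta))$, and $U_m$ is comparable to $\|W_mu\|$. ∎

**Lemma 4 (a transversal direction).** *There is a symmetric $E$ with zero diagonal such that the eigenvector of $(S^\circ+tE)\Pi$ that continues $\mathbf 1$ has a derivative at $t=0$ with distinct entries.*

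*Proof.* The map $E\mapsto E\pi$ is onto $\mathbb R^d$. Indeed, a vector $b$ orthogonal to its range satisfies $b_j/\pi_j=-b_k/\pi_k$ for all $j\ne k$, which forces $b=0$ because $d\ge3$.

Choose $i\ne\kappa+1$ and $E$ with $E\pi=(\lambda-\lambda_i)\varphi_i$. The differentiated eigenvalue equation is $(S^\circ\Pi-\lambda)\dot\varphi+E\pi=\dot\lambda\mathbf 1$. Its solution is $\dot\lambda=0$ and $\dot\varphi=\varphi_i$, up to adding a multiple of $\mathbf 1$. The entries are distinct by (R2). ∎

Fix a small $t>0$, depending only on $X^\circ$, and put $S^\dagger=S^\circ+tE$. Then $S^\dagger\Pi$ has simple real eigenvalues, and *all* its eigenvectors have distinct entries.

**Lemma 5 (bounded multiplicity).** *For each $\eta\le\delta$ there is $Q<\infty$ such that almost every $S$ has the following property. For every $M$, each $u\ne0$ lies in $\Omega_\omega(S)$ for at most $Q$ balanced words of length $M$.*

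We call such an $S$ *generic*.

*Proof.* Fix a balanced word and $\ell=e_j-e_k$ with $j\ne k$. First evaluate the products at $S^\dagger$, and apply Lemma 2 with $S=S^*=S^\dagger$. Then $c\mu_{im}\le|\ell^TW_mg_i|\le C\mu_{im}$ for every $i$.

Suppose $u=\sum_it_ig_i\ne0$ and $\ell^TW_mu=0$. Then two of the numbers $|t_i|\mu_{im}$ are nonzero and within a factor $C$ of each other. By (7), a given pair of indices can have this property only during an interval of length $C/\eta$. So $\ell^TW_mu$ vanishes for at most $R=\lceil C/\eta\rceil$ values of $m$.

Consequently, any $R+1$ of the rows $\ell^TW_m(S^\dagger)$ have rank $d$. Some $d\times d$ minor of these rows is therefore a nonzero polynomial in the off-diagonal entries of $S$. There are countably many choices of finite word, pair and set of times. Outside the zero sets of the corresponding polynomials, the same rows have rank $d$ at $S$.

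For such $S$, each $u\ne0$ has at most $d^2R$ times with two equal coordinates along any balanced word. The words whose cones contain $u$ form a tree that branches only at these times. Thus $Q=d^{d^2R}$ suffices. ∎

**Lemma 6 (counting paths).** *Every generic $S_1$ with $\|S_1-S^\circ\|<\delta$ is the center of a ball $\mathcal B$ with the following property. At most*
$$C'e^{\eta M(h+C\delta)} \tag{10}$$
*balanced words of length $M$ have $\Omega_\omega(S)\neq\{0\}$ for some $S\in\mathcal B$.*

*Proof.* Fix a length $n$. For the finitely many balanced words of this length, the sets $\{(u,S):\|u\|=1,\ u\in\Omega_\omega(S)\}$ are compact. No $Q+1$ of them share a point with $S=S_1$. By compactness, there are $\theta>0$ and a ball $\mathcal B$ such that at most $Q$ of them meet $Z\times\mathcal B$, whenever $Z$ is a subset of the sphere with diameter at most $\theta$. Call such a $Z$ a piece.

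Fix a piece and one of its words. By (9), the unit vectors in the cone satisfy $\|W_nu\|\ge b:=ce^{-\eta n(\lambda+C\delta)}$. By (7), $W_n(S_1)Z$ lies in a parallelepiped with edge lengths at most $C\theta\mu_{in}$. It is therefore covered by
$$C\prod_i\max(1,\mu_{in}/b)\le N_n:=Ce^{\eta n(h+C\delta)}$$
sets of diameter $\theta b/8$.

Shrink $\mathcal B$ so that $\|W_n(S)-W_n(S_1)\|\le\theta b/8$ on it, for all words of length $n$. Normalization is $2/b$-Lipschitz on vectors of norm at least $b$. Hence the normalized images $W_n(S)u/\|W_n(S)u\|$, for $S\in\mathcal B$ and $u\in Z\cap\Omega_\omega(S)$, are covered by $N_n$ pieces.

Cover the sphere by finitely many pieces and iterate. This leaves at most $C'(QN_n)^k$ words of length $kn$. Since $Q$ does not depend on $n$, we may choose $n$ with $CQ\le e^{\eta n\delta}$. Other lengths cost a factor of at most $d^n$, and (10) follows. ∎

### Proof of Theorem 2

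By compactness, it suffices to treat designs near one $X^\circ$. Take $\delta$ small relative to $\varepsilon$ and to the nonzero $|\chi_i|$. Take $\delta'$ from Lemma 1, and reduce it so that $\|S_A-S^\circ\|<\delta$. The exponents of $X$ differ from those of $X^\circ$ by $O(\delta)$. Part (a) follows from Lemma 1.

Put $S=S_A$, and let $\omega$ be the word from time $m_0$ to time $M-1$. If $M\ge m_0+L$, Lemma 3 keeps the vectors of $\Omega_\omega(S)$ near the ray through $\mathbf 1$ at all these times. There, the constraints from columns outside $A$ are slack. Hence
$$\mathcal C_M=\mathcal C_{m_0}\cap\{y':X_A^TR_{m_0}y'\in\Omega_\omega(S)\}.$$
Almost surely, $y$ is interior to $\mathcal C_{m_0}$. The maps $X_A^TR_{m_0}$ are invertible and countable in number, so null sets of $u$ give null sets of $y$. Null sets of $S$ also give null sets of designs.

We may therefore work with $u=X_A^TR_{m_0}y$, restart time at $m_0$, and assume $S$ generic. We apply Lemma 2 with $S^*=S^\circ$. Put $\nu=C_1\delta$, where $C_1$ is a sufficiently large constant depending only on $X^\circ$.

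**Part (c).** Suppose $u'=\sum_it_ig_i$ lies in the cone of a balanced word of length $M$. By (7), $|t_i|\mu_{iM}\le C\|W_Mu'\|$. Combining this with (9) gives
$$|t_i|\le Ce^{-\eta M(\chi_i-C\delta)}\|u'\|,\qquad i\le\kappa. \tag{11}$$
This holds for the basis of the word itself and for that of any balanced extension.

We next exclude near-ties. For such a word and $\ell=e_j-e_k$, consider
$$\{u'\in\Omega_\omega(S):\ \|u'\|\le1,\ |\ell^TW_Mu'|\le e^{-\nu\eta M}\|W_Mu'\|\}. \tag{12}$$
Since $\kappa\ge1$, the vector $\varphi_1$ has distinct entries, so $|\ell^TW_Mg_1|\ge c\mu_{1M}$. Given $t_2,\dots,t_d$, membership in (12) therefore confines $t_1$ to an interval of length $Ce^{-\eta M(\nu+\chi_1-C\delta)}$. With (11), the volume of (12) is at most $Ce^{-\eta M(h+\nu-C\delta)}$.

By (10), the union over words and pairs has volume at most $C'e^{-\eta M(\nu-C\delta)}$. This is summable in $M$. Apply the Borel–Cantelli lemma, and use homogeneity and the almost sure absence of exact ties. For almost every $u$ with a balanced infinite path,
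$$(W_mu)_{j_m}-|(W_mu)_k|\ge e^{-\nu\eta m}\|W_mu\|/C'\qquad\text{for all } m \text{ and all } k\ne j_m. \tag{13}$$

Now use the basis of the infinite word. Letting $M\to\infty$ in (11) shows that the first $\kappa$ coordinates of $u$ vanish. Its next coordinate is nonzero, since otherwise $W_mu$ would decay faster than (9) permits. We may thus replace $g_{\kappa+1}$ by $u$ without changing the first $\kappa$ coordinate functionals. Then (11) gives (2).

For $i\ne\kappa+1$, (7) and (9) give
$$\|W_mg_i\|\le C'e^{\eta m(\chi_i+C\delta)}\|W_mu\|.$$
Take $|t_i|\le e^{-\eta M(\chi_i+\nu+C\delta)}/C'$ for $i\le\kappa$ and $|t_i|\le1/C'$ for $i>\kappa$, with $C'$ large. For $i>\kappa+1$ we have $\chi_i+\nu+C\delta<0$. The terms with $i\ne\kappa+1$ therefore change each margin in (13), for $m<M$, by less than half of its lower bound. The term with $i=\kappa+1$ only rescales $u$. So $u+\sum_it_ig_i$ has the same first $M$ selections, which proves (3).

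Finally, (2) places the vectors sharing this infinite path in a proper subspace. There are countably many eventually periodic paths, so those with $\kappa\ge1$ have total probability zero.

**Part (b).** Here $h=0$, $\lambda_1=\lambda$ and $\varphi_1=\mathbf 1$. Countably many balls from Lemma 6 cover the generic matrices, so fix one ball $\mathcal B$.

Let $M$ be a multiple of $L$, and let $\omega$ be one of the words counted in (10). By Lemmas 2 and 4, the difference of any two coordinates of $\psi_\omega(S)$ has a derivative along $E$ of constant sign and of size at least $c$. By Fubini's theorem, the matrices $S\in\mathcal B$ for which two coordinates differ by at most $e^{-\nu\eta M}$ have measure at most $C'e^{-\nu\eta M}$.

Summing over the words gives $C'e^{-\eta M(\nu-C\delta)}$, which is summable in $M$. So for almost every $S\in\mathcal B$ and all large multiples $M$ of $L$, every such $\psi_\omega(S)$ has coordinates separated by more than $e^{-\nu\eta M}$.

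For any nonzero $u'=\sum_it_ig_i\in\Omega_\omega(S)$, (7) and (9) give
$$\|W_Mu'-t_1\mu_{1M}\psi_\omega(S)\|\le Ce^{-\eta M(|\chi_2|-C\delta)}\|W_Mu'\|.$$
By Lemma 3, $W_Mu'$ is near a positive multiple of $\mathbf 1$. For large $M$, the coefficient $t_1\mu_{1M}$ is therefore positive and comparable to $\|W_Mu'\|$.

Since $\nu<|\chi_2|-C\delta$, we can fix $M$ so large that the error is negligible relative to the separation. Then $W_Mu'$ is positive and has a unique largest coordinate, namely that of $\psi_\omega(S)$. This coordinate is the same for all nonzero $u'\in\Omega_\omega(S)$.

Along a balanced path, the last $M$ letters thus force the next selection and its sign, for every vector in the current polyhedron. All later constraints are redundant, so the polyhedron freezes. The absence of ties puts $y$ in its interior. There are finitely many words of length $M$, so the path is eventually periodic. ∎

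### Proofs of the corollaries

*Corollary 1.* The case $\kappa=0$ is immediate. Otherwise, (2) and (3) show that $\mathcal C_\infty$ lies in the span of $g_{\kappa+1},\dots,g_d$ and contains a neighborhood of $y$ in that span. The box in (3) has Gaussian measure at least $e^{-\eta M(h+\kappa\varepsilon)}/C'$. Summing over dyadic shells in $\|t\|$ bounds the Gaussian measure of the set in (2) by $C'e^{-\eta M(h-\kappa\varepsilon)}$. ∎

*Corollary 2.* We have $\sum_jx_jv_{jM}^T=I-R_M$, and $R_M\to0$ by (7). For $j\notin A$, the vector $v_{jM}$ is constant after $m_0$. The identity then determines the limits for $j\in A$ and gives $\sum_jx_jv_j^T=I$. So the limits $\zeta_j$ of $\zeta_{jM}$, $j\in J$, span $\mathbb R^d$ and take countably many possible values.

(a) Write $T=v_{jM}^Ty$. For large $M$, the interval $I_{jM}$ contains $[T-t_0,T+t_0]$ for a fixed $t_0>0$. The truncated density is at least the untruncated density there, so $V_{jM}$ is bounded below. For $N_\theta\sim N(\theta,\vartheta_{jM}^2)$, the truncated distribution function at $T$ is at most
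$$\Pr(N_\theta\le T)/\Pr(T\le N_\theta\le T+t_0).$$
This tends to zero as $\theta\to\infty$, uniformly in large $M$. The other tail is symmetric, so the confidence interval is bounded.

(b) Since the $\zeta_j$ span $\mathbb R^d$, at least $i$ of them have a nonzero coordinate among the first $i$ in the basis $g$. For these, $y+t\zeta_{jM}\in\mathcal C_M$ and (2) imply, for large $M$,
$$|t|\le C'e^{-\eta M(\chi_i-\varepsilon)}(1+|t|).$$
This gives the upper bound. If $\kappa=d-1$, the argument covers every $\zeta_j$ not parallel to $y$. By countability, that is almost surely all of them. The lower bound follows from (3).

(c) Any law on an interval $I$ has variance at most $|I|^2/4$. Let $T'$ have the truncated law with mean parameter $\theta$. The derivative of $\Pr_\theta(T'\le T)$ in $\theta$ is $\operatorname{Cov}_\theta(\mathbb 1\{T'\le T\},T')/\vartheta_{jM}^2$. By the Cauchy–Schwarz inequality, its absolute value is at most $|I_{jM}|/(4\vartheta_{jM}^2)$. This probability changes by $1-\alpha$ across the confidence interval, which gives the bound on its length. ∎

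*Corollary 3.* With two predictors there are almost surely infinitely many switches. The product of two different updates has norm below one, so $R_M\to0$. The proof of Corollary 2 then shows that $V_{jM}\to0$ in the collapsing case of Theorem 1, and that $\liminf V_{jM}>0$ in the frozen case.

Assume $\rho>0$. The study-specific least squares vectors are independent nondegenerate Gaussians, and the merged vector is a positive multiple of their sum.

If one study is near $(1,-1)$ and the others are near $(2,2)$, the merged fit collapses while one study freezes. The ratio tends to $0$.

If one study is near $(-1,-3)$ and the others are near $(3,1)/(K-1)$, every study collapses while the merged fit freezes. The ratio tends to $\infty$.

Both events have positive probability for every $G$. ∎
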